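# EFFICIENT GATED Q-LEARNING WITH AN UNKNOWN BEHAVIORAL POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the leading term of the sample complexity of learning a gated Q-function, with or without knowledge of the behavioral policy. The existing guarantee for gated Q-learning assumes that this policy is known. It requires about $H^5/(\eta_{\min}\varepsilon^2)$ samples, where $H$ is the effective horizon and $\eta_{\min}$ is the smallest occupancy probability. We estimate the policy and its gate from the same trajectory, change the learning rates, and average the iterates. Under a nondegeneracy condition, the error at each state-action pair then has leading term $\sqrt{2v\log(4/\delta)/K}$ for an explicit variance $v$, up to a factor arbitrarily close to one. No estimator can improve this constant on any such instance. The bound is non-asymptotic, and its remainder depends on the coverage of the optimal gated policy instead of on $1/\eta_{\min}$. The variance is at most cubic in $H$. Estimating the gate adds a term linear in the regularization weight, which is unavoidable.

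## 1 INTRODUCTION

In offline reinforcement learning, an agent must learn from a fixed log of decisions. A common safeguard is to penalize departures from the behavioral policy that produced the log (Wu et al., 2019; Levine et al., 2020). Anonymous (2026) scales this penalty state by state with a *gate*, which vanishes at uniform behavior and equals one at deterministic behavior. The main guarantee of that paper, its Theorem 3.2, is that gated Q-learning estimates the gated fixed point $Q^\Phi$ to sup-norm accuracy $\varepsilon$ from one trajectory of length

$$\tilde O\left(\frac{1}{\eta_{\min}}\max\left\{\frac{H^5}{\varepsilon^2},\frac{Hk_{\rm mix}}{\gamma^2}\right\}\right),\qquad H=\frac1{1-\gamma}. \tag{1}$$

This leaves three gaps. The power of $H$ is not sharp. A single rare action makes the bound large, although rare actions are the situation the gate is designed for. Finally, the behavioral policy must be known, which its authors list as a limitation. We therefore ask:

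*How many samples does it take to learn the gated fixed point when the behavioral policy, and with it the gate, must be learned from the same trajectory?*

**Related Literature.** The theory of regularized Bellman operators is due to Geist et al. (2019). Three lines of statistical work are closest to ours.

*Q-learning from a Trajectory.* Bound (1) adapts the analysis of Li et al. (2021), who also obtain a leading term $H^3/(\eta_{\min}\varepsilon^2)$ by variance reduction. For ordinary Q-learning the sharp power is $H^4$ (Li et al., 2024), and Peng (2026) reduces the transient to an additive hitting time. We borrow Peng's use of pilot counts, deterministic envelopes, and concentration along the visits of each pair. Monotone comparisons also appear in Wainwright (2019), and the total-variance argument comes from Azar et al. (2013).

*Averaging and Efficiency.* Iterate averaging (Polyak & Juditsky, 1992) makes synchronous Q-learning efficient (Li et al., 2023a), and variance reduction gives instance-dependent bounds (Khamaru et al., 2021). Limit theorems for entropy-regularized Q-learning are given by Li et al. (2023b) and Rubtsov et al. (2026). In these works any regularizer is known. The transition part of our variance has the form familiar from off-policy evaluation (Kallus & Uehara, 2022). Kallus & Uehara (2024) show that evaluating a policy defined through an unknown behavioral policy inflates the efficiency bound. Our behavioral term is the analogue for an optimal regularized value.

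*Partial Coverage.* Pessimistic Q-learning needs only single-policy coverage (Yan et al., 2022). With a known reference policy and a fixed temperature, KL-regularized policy learning is studied by Hao et al. (2026) and Liu (2026a;b). These works bound policy loss, whereas we bound estimation error, as (1) does. Our rule of leaving rarely seen pairs at value zero follows the thresholding of Liu et al. (2020).

**Contribution.** Our main results are the following.

- Averaged gated Q-learning attains an explicit instance-dependent leading term under single-policy coverage, whether or not the behavioral policy is known (Theorem 3.2). This lowers the $H^5$ in the leading term of (1) to $H^3$.
- A lower bound matches this term, including its constant (Theorem 3.3).
- Estimating the gate costs order $\beta H^2/\varepsilon^2$ samples on a two-action example, where $\beta$ is the regularization weight. This is the worst possible dependence on $\beta$ (Proposition 2.2 and Section 4).
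- A sup-norm bound of order $(H^4+\beta H^2)/(\eta_{\min}\varepsilon^2)$ holds for an unknown behavioral policy with no nondegeneracy condition (Theorem 3.1).

To our knowledge, no earlier finite-sample bound for Q-learning combines the optimal constant with single-policy coverage, and none treats an estimated gate.

**Notation.** Let $\mathcal X=\mathcal S\times\mathcal A$ and $d=|\mathcal X|$. For $f\in\mathbb R^{\mathcal X}$ and a policy $\pi$, write $f_s=f(s,\cdot)$ and $\pi f(s)=\langle\pi_s,f_s\rangle$. For $W\in\mathbb R^{\mathcal S}$, the mean and variance of $W$ under $P(\cdot|y)$ are $PW(y)$ and $\mathrm{Var}_yW$. We put $P^\pi f=P(\pi f)$. Products, powers and inequalities of vectors are entrywise.

**Structure.** Section 2 defines the fixed point and its variance. Section 3 states the algorithm and the theorems. Section 4 gives two examples, and Section 5 discusses limitations. Appendix A collects concentration tools, and Appendix B contains the proofs.

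## 2 PROBLEM SETUP AND FIXED POINTS

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,s_0)$ with $|\mathcal A|\ge2$, known rewards $r\in[0,1]^{\mathcal X}$, and $\gamma\in(0,1)$. The data are $K$ transitions of one trajectory $X_k=(s_k,a_k)$ generated by a behavioral policy $\pi^b$.

As in Anonymous (2026), the chain $(X_k)$ is irreducible and aperiodic. Its stationary law is $\eta(s,a)=\nu(s)\pi^b(a|s)$, and $k_{\rm mix}$ is its mixing time at total variation $1/4$. We write $\eta_{\min}=\min\eta$ and $l_b=\log(1/\min_{s,a}\pi^b(a|s))$.

### 2.1 GATED BELLMAN OPERATOR

We use the KL regularizer and the entropy gate $\Phi(p)=1-\mathrm{Ent}(p)/\log|\mathcal A|$, where $\mathrm{Ent}$ is the Shannon entropy. For a weight $\beta>0$, the temperature at state $s$ is $\tau_s=\beta\Phi(\pi^b_s)$.

**Definition 2.1 (Gated Backup).** *For $q\in\mathbb R^{\mathcal A}$, $p\in\Delta(\mathcal A)$ and $\tau>0$, let*

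$$G(q;p,\tau)=\max_{p'\in\Delta(\mathcal A)}\{\langle p',q\rangle-\tau\,\mathrm{KL}(p'\|p)\}=\tau\log\langle p,e^{q/\tau}\rangle,$$

*and let $G(q;p,0)=\max_aq(a)$. The gated fixed point is the unique solution of*

$$Q^\Phi=r+\gamma PV^\Phi,\qquad V^\Phi(s)=G(Q^\Phi_s;\pi^b_s,\tau_s). \tag{2}$$

As a function of $q$, the backup is monotone and convex, commutes with adding constants, and vanishes at zero. We call any such backup *admissible*. Every gate, combined with a nonnegative regularizer that vanishes at $\pi^b$, gives an admissible backup. Its fixed point lies in $[0,H]^{\mathcal X}$. From now on, $\pi$ denotes a maximizing policy in (2).

**Definition 2.2 (Margin).** *The margin of a state is $\tau_s$ if $\tau_s>0$. Otherwise it is the gap between the two largest entries of $Q^\Phi_s$. The smallest margin is $\tau_*$.*

Thus $\tau_*>0$ unless some state has both exactly uniform behavior and tied optimal actions.

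### 2.2 COVERAGE AND VARIANCE

Let $M=(\mathbb I-\gamma P^\pi)^{-1}$. For a pair $x$, define

$$m(y)=M(x,y),\qquad m^+(s)=\gamma\sum_ym(y)P(s|y).$$

These are the discounted visit counts of $\pi$ started at $x$, with $m^+$ omitting time zero. They satisfy $\sum_ym(y)=H$ and $m^+(s)\pi(a|s)\le m(s,a)$.

**Definition 2.3 (Single-Policy Coverage).**

$$C(x)=\frac1H\sum_y\frac{m(y)}{\eta(y)},\qquad C_\infty(x)=\frac1H\max_y\frac{m(y)}{\eta(y)}.$$

We always have $1\le C_\infty(x)\le C(x)\le1/\eta_{\min}$.

Put $\sigma^2(y)=\gamma^2\mathrm{Var}_yV^\Phi$, $D_s=\mathrm{KL}(\pi_s\|\pi^b_s)\le l_b$, and $\varphi_s=(\log\pi^b_s+\mathrm{Ent}(\pi^b_s))/\log|\mathcal A|$. The centered derivative of the backup with respect to the behavioral policy is

$$g(s,a)=\tau_s\left(\frac{\pi(a|s)}{\pi^b(a|s)}-1\right)-\beta D_s\,\varphi_s(a). \tag{3}$$

The first term comes from the reference of the KL divergence and the second from the gate. Note that $\langle\pi^b_s,g_s\rangle=0$, and that $g_s=0$ when $\tau_s=0$.

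**Definition 2.4 (Efficient Variance).** *Let*

$$v_P(x)=\sum_y\frac{m(y)^2\sigma^2(y)}{\eta(y)},\qquad v_b(x)=\sum_s\frac{m^+(s)^2\langle\pi^b_s,g_s^2\rangle}{\nu(s)}.$$

*Set $v=v_P$ if $\pi^b$ is known, and $v=v_P+v_b$ if it is unknown.*

### 2.3 BOUNDS ON FIXED POINTS

**Proposition 2.1.** *Suppose $|\hat p(a|s)/\pi^b(a|s)-1|\le\zeta\le1/2$ for all $(s,a)$. Let $Q^\circ$ solve (2) with the policy $\hat p$ in place of $\pi^b$, both as reference and in the gate. Then*

$$\|Q^\circ-Q^\Phi\|_\infty\le\zeta H^2+6\zeta H\sqrt{\beta l_b}+9\zeta^2H\beta l_b.$$

**Proposition 2.2.** *For every pair $x$,*

$$v_P(x)\le2H^3C_\infty(x),\qquad v_b(x)\le(12H^3+8\beta l_bH^2)\,C_\infty(x).$$

The term containing $\beta$ arises only from the gate term of (3).

## 3 GATED Q-LEARNING

Split the $K=JT$ transitions into blocks $\mathcal B_j=\{jT,\dots,(j+1)T-1\}$ for $0\le j<J$. Let $N_j(y)$ count the visits to $y$ in $\mathcal B_j$. For $\delta\in(0,1)$, set

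$$L=\log(32dK^3/\delta),\qquad i_\star=\lceil HL\rceil,\qquad h=8i_\star L.$$

**Definition 3.1 (Gated Q-learning with an Estimated Gate).** *Fix a threshold $n\ge h$, and call a pair $y$ active if $N_0(y)\ge n$. Its learning rate is $\alpha(y)=h/N_0(y)$ if it is active, and zero otherwise. Start from $\hat Q_T=0$. For $k\in\mathcal B_j$ with $j\ge1$, update only the entry $X_k$:*

$$\hat Q_{k+1}(X_k)=(1-\alpha(X_k))\hat Q_k(X_k)+\alpha(X_k)\big(r(X_k)+\gamma\hat V_k(s_{k+1})\big), \tag{4}$$

*where $\hat V_k(s)=G(\hat Q_k(s,\cdot);\hat p_s,\beta\Phi(\hat p_s))$. If $\pi^b$ is known, $\hat p=\pi^b$. Otherwise $\hat p_s$ is the empirical action distribution at $s$ in the previous block $\mathcal B_{j-1}$, taken to be uniform if $s$ was not visited there.*

For known $\pi^b$, (4) is the update of Anonymous (2026) with different learning rates. In both cases the method makes one pass, stores $O(d)$ numbers, and keeps its iterates in $[0,H]$.

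**Theorem 3.1 (Worst-Case Sample Complexity).** *Take $J=2$ and $n=h$, and let $\varepsilon\in(0,H]$. There is a universal constant $c$ such that $\|\hat Q_K-Q^\Phi\|_\infty\le\varepsilon$ with probability at least $1-\delta$ whenever*

$$K\ge\frac{cL^3}{\eta_{\min}}\left(\frac{H^4+\beta H^2}{\varepsilon^2}+Hk_{\rm mix}\right). \tag{5}$$

*If $\pi^b$ is known, the term $\beta H^2$ can be dropped, and the result holds for every admissible backup.*

The power $H^4$ is that of ordinary Q-learning, so the new content here is the unknown policy. Our main theorem shows that averaging achieves more.

**Theorem 3.2 (Efficiency under Single-Policy Coverage).** *Assume $\tau_*>0$, and let*

$$\kappa=H+k_{\rm mix}+|\mathcal A|+\beta+1/\tau_*+l_b+L.$$

*There is a universal constant $c$ with the following property. Take $J\ge4$ and $n\ge\kappa^c$, and let $\tilde Q_K$ be the average of $\hat Q_{3T+1},\dots,\hat Q_K$. Then for each $x\in\mathcal X$, with probability at least $1-\delta$,*

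$$|\tilde Q_K(x)-Q^\Phi(x)|\le\frac{J}{J-3}\sqrt{\frac{2v(x)\log(4/\delta)}{K}}+\frac{\kappa^cJn\,C(x)}{K}. \tag{6}$$

In particular, the error at $x$ is at most $\varepsilon$ once

$$K\ge\left(\frac J{J-3}\right)^2\frac{2v(x)\log(4/\delta)}{\varepsilon^2}+\frac{2\kappa^cJn\,C(x)}{\varepsilon}. \tag{7}$$

A union bound and Proposition 2.2 give a sup-norm guarantee. Its leading term is $\tilde O(H^3/(\eta_{\min}\varepsilon^2))$ for known $\pi^b$, and $\tilde O((H^3+\beta H^2)/(\eta_{\min}\varepsilon^2))$ for unknown $\pi^b$.

The algorithm need not know $\kappa$. With $n\asymp K^{1/4}$ and $J\asymp K^{1/8}$, the theorem applies once $K$ exceeds a power of $\kappa$. The factor $J/(J-3)$ then tends to one, and the remainder is $O(\kappa^cC(x)K^{-5/8})$.

**Theorem 3.3 (Matching Lower Bound).** *Fix an instance with $\tau_*>0$, a pair $x$ with $v(x)>0$, and numbers $0<z<z'$. There are alternative instances whose transition probabilities differ from the given ones by $O(K^{-1/2})$, as do their behavioral probabilities if $\pi^b$ is unknown, such that every sequence of estimators $\hat q_K$ satisfies*

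$$\liminf_{K\to\infty}\ \max\ \mathbb P\left[|\hat q_K-Q^\Phi(x)|>z\sqrt{v(x)/K}\right]\ge\mathbb P[\mathcal N(0,1)>z'].$$

*The maximum is over the given instance and its $K$-th alternative, each with its own $Q^\Phi$.*

The Gaussian tail is $\exp(-(1+o(1))z'^2/2)$ as $z'\to\infty$. Hence no estimator can satisfy a locally uniform bound of the form $\sqrt{c'v(x)\log(4/\delta)/K}+o(K^{-1/2})$ for all $\delta$ with $c'<2$.

## 4 EXAMPLES

Both examples have a single state, so $k_{\rm mix}=1$ and $m^+=\gamma H$.

**Rare Actions.** Let $\pi^b=(\frac12,\frac12-t,t)$. As $t\to0$, the temperature tends to $\beta(1-\log2/\log3)>0$. Since $\pi/\pi^b\le e^{1/\tau_s}$, the first action has $C(x)\le2+3e^{1/\tau_s}$, which stays bounded. Bound (1) says nothing about any entry until $K\ge1/t$. The requirement (7), with $n=\kappa^c$, grows only as a power of $\log(1/t)$.

**The Price of the Gate.** Take rewards $(1,0)$ and $\pi^b=(\frac12+t,\frac12-t)$, with $t>0$ chosen so that $\beta\Phi(\pi^b)=1$. As $\beta\to\infty$, we have $t\to0$ and

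$$\Phi(\pi^b)\sim\frac{2t^2}{\log2},\qquad\langle\pi^b,\varphi^2\rangle\sim\frac{4t^2}{\log^22}\sim\frac2{\beta\log2}.$$

Moreover $\pi\to(\frac e{1+e},\frac1{1+e})$, so $D_s$ tends to a constant $D>0$ and the first term of (3) stays bounded. Therefore

$$v_P(x)=0,\qquad v_b(x)\sim\frac{2D^2}{\log2}\,\gamma^2\beta H^2.$$

By Theorem 3.3, for $\gamma\ge1/2$, large $\beta$ and small $\varepsilon$, every method needs $\Omega(\beta H^2/\varepsilon^2)$ samples near this instance, although $\eta_{\min}$ is close to $1/2$. The term $\beta H^2$ in (5) is thus necessary.

## 5 LIMITATIONS & CONCLUSION

**Limitations.** We have not optimized the exponent in Theorem 3.2, so its leading term dominates only for small $\varepsilon$. Its remainder deteriorates when a temperature is small but positive. Theorem 3.1 still applies in that case, with the power $H^4$. The results for an unknown behavioral policy, and Theorem 3.2 in both cases, concern the KL regularizer with the entropy gate. Unlike the schedule of Anonymous (2026), our learning rates use $K$ and $\delta$. We do not bound the loss of the resulting policy.

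**Conclusion.** One averaged pass of gated Q-learning is statistically efficient, and it needs coverage only of the optimal gated policy. The behavioral policy need not be recorded. The exact first-order cost of not recording it is the variance $v_b$.

**Outlook.** The optimal order of the remainder in (6) is open. Equation (3) also suggests choosing gates partly for how easily they can be estimated.

## REFERENCES

Anonymous. Gated Regularization for Offline Reinforcement Learning. Submitted to *ICLR 2027*, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC Bounds on the Sample Complexity of Reinforcement Learning with a Generative Model. *Machine Learning*, 2013.

D. A. Freedman. On Tail Probabilities for Martingales. *Annals of Probability*, 1975.

M. Geist, B. Scherrer, and O. Pietquin. A Theory of Regularized Markov Decision Processes. *ICML*, 2019.

Y. Hao, G. Jiang, and S. Qiu. Fast Rates for Offline Q-Learning with KL Regularization. *arXiv:2610.18839*, 2026.

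N. Kallus and M. Uehara. Efficiently Breaking the Curse of Horizon in Off-Policy Evaluation with Double Reinforcement Learning. *Operations Research*, 2022.

N. Kallus and M. Uehara. Efficient Evaluation of Natural Stochastic Policies in Off-line Reinforcement Learning. *Biometrika*, 2024.

K. Khamaru, E. Xia, M. J. Wainwright, and M. I. Jordan. Instance-Optimality in Optimal Value Estimation: Adaptivity via Variance-Reduced Q-learning. *arXiv:2106.14352*, 2021.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, second edition, 2017.

S. Levine, A. Kumar, G. Tucker, and J. Fu. Offline Reinforcement Learning: Tutorial, Review, and Perspectives on Open Problems. *arXiv:2005.01643*, 2020.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Sample Complexity of Asynchronous Q-Learning: Sharper Analysis and Variance Reduction. *arXiv:2006.03041*, 2021.

G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-Learning Minimax Optimal? A Tight Sample Complexity Analysis. *Operations Research*, 2024.

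X. Li, W. Yang, J. Liang, Z. Zhang, and M. I. Jordan. A Statistical Analysis of Polyak-Ruppert Averaged Q-learning. *AISTATS*, 2023a.

X. Li, J. Liang, and Z. Zhang. Online Statistical Inference for Nonlinear Stochastic Approximation with Markovian Data. *arXiv:2302.07690*, 2023b.

A. Liu. Sharp Sample Complexity of KL-Regularized Reinforcement Learning. *arXiv:2611.13480*, 2026a.

A. Liu. Offline KL-Regularized Reinforcement Learning with Stochastic Transitions. *arXiv:2611.17603*, 2026b.

Y. Liu, A. Swaminathan, A. Agarwal, and E. Brunskill. Provably Good Batch Off-Policy Reinforcement Learning Without Great Exploration. *NeurIPS*, 2020.

Y. Peng. Hitting-Time Bounds for Asynchronous Q-Learning. *arXiv:2610.13901*, 2026.

B. T. Polyak and A. B. Juditsky. Acceleration of Stochastic Approximation by Averaging. *SIAM Journal on Control and Optimization*, 1992.

A. Rubtsov, R. Singh, E. Moulines, A. Naumov, and S. Samsonov. On Gaussian Approximation for Entropy-Regularized Q-learning with Function Approximation. *arXiv:2605.17678*, 2026.

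A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

M. J. Wainwright. Stochastic Approximation with Cone-Contractive Operators: Sharp $\ell_\infty$-Bounds for Q-learning. *arXiv:1905.06265*, 2019.

Y. Wu, G. Tucker, and O. Nachum. Behavior Regularized Offline Reinforcement Learning. *arXiv:1911.11361*, 2019.

Y. Yan, G. Li, Y. Chen, and J. Fan. The Efficacy of Pessimism in Asynchronous Q-Learning. *arXiv:2203.07368*, 2022.

## A AUXILIARY RESULTS

Let $\mathcal F_k=\sigma(X_0,\dots,X_k)$, taken to be trivial for $k<0$. For $f:\mathcal X\times\mathcal S\to\mathbb R$, write $\mu f=\sum_{y,s'}\eta(y)P(s'|y)f(y,s')$.

Put $\ell=k_{\rm mix}\lceil\log_2K\rceil\le k_{\rm mix}L$. After $\ell$ steps from any pair, the chain is within total variation $1/K$ of $\eta$ (Levin & Peres, 2017, Section 4.5).

**Lemma A.1 (Freedman, 1975).** *Let $Z$ be a sum of martingale differences bounded in absolute value by $B$, with predictable variation $\langle Z\rangle$. Then for $\Sigma,t>0$,*

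$$\mathbb P\big[|Z|>\sqrt{2\Sigma t}+Bt,\ \langle Z\rangle\le\Sigma\big]\le2e^{-t}.$$

**Lemma A.2 (Lagged Sums).** *Let $\mathcal I\subseteq\{0,\dots,K-1\}$ be deterministic. For $k\in\mathcal I$, let $f_k:\mathcal X\times\mathcal S\to[-B,B]$ be $\mathcal F_{k-\ell}$-measurable with $\mu f_k^2\le\varsigma^2$. With probability at least $1-2Ke^{-L}$,*

$$\Big|\sum_{k\in\mathcal I}\big(f_k(X_k,s_{k+1})-\mu f_k\big)\Big|\le c_0\big(\varsigma\sqrt{\ell L|\mathcal I|}+\ell LB\big),$$

*where $c_0$ is universal. For a fixed function $0\le f\le B$, this gives*

$$\sum_{k\in\mathcal I}f(X_k,s_{k+1})\le2|\mathcal I|\mu f+O(\ell LB). \tag{8}$$

*Proof.* The indices $k<\ell$ contribute at most $2\ell B$. For the others, replacing $\mu f_k$ by $\mathbb E[f_k(X_k,s_{k+1})|\mathcal F_{k-\ell}]$ changes the sum by at most $2B$. Within each residue class modulo $\ell+1$, the resulting terms are martingale differences. They are bounded by $2B$ and have conditional variances at most $\varsigma^2+B^2/K$. Apply Lemma A.1 to each of the at most $K$ nonempty classes, and add the bounds using Cauchy–Schwarz. For (8), use $\mu f^2\le B\mu f$. □

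Define

$$\rho(y)=\frac1{T\eta(y)},\qquad e_j(y)=\frac{N_j(y)}{T\eta(y)}-1,\qquad\omega=\lfloor T/i_\star\rfloor.$$

Let $n_1=c_1i_\star\ell L$ for a sufficiently large universal $c_1\ge16$.

**Lemma A.3 (Visit Counts).** *With probability at least $1-2dK^3e^{-L}$, the following hold for all $y$ and $j$.*

1. *$|e_j(y)|\le c_0\big(\sqrt{\ell L\rho(y)}+\ell L\rho(y)\big)$.*
2. *If $\max\{N_0(y),T\eta(y)\}\ge n_1$, then $N_0(y)/2\le T\eta(y)\le2N_0(y)$, and any $\omega$ consecutive times contain at least $N_0(y)/(8i_\star)$ visits to $y$. For active $y$, this number equals $L/\alpha(y)$.*

*Proof.* Apply Lemma A.2 to the indicator of each pair on each interval $\mathcal I$. This gives the first claim. It also shows that each count is within $|\mathcal I|\eta(y)/4+O(\ell L)$ of $|\mathcal I|\eta(y)$. For large $c_1$, the comparison of $N_0(y)$ and $T\eta(y)$ follows. The hypothesis of the second claim forces $T\ge i_\star$, so $\omega\ge T/(2i_\star)$. Each window then contains at least $3T\eta(y)/(8i_\star)-O(\ell L)\ge T\eta(y)/(4i_\star)$ visits. □

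**Lemma A.4 (Unrolling).** *Let $W\in\mathbb R^{\mathcal S}$ be determined by the counts $N_0$, and put*

$$\mathrm{dev}_y(W)=\gamma\sqrt{2\alpha(y)L\,\mathrm{Var}_yW}+\alpha(y)L(\max W-\min W).$$

*With probability at least $1-2dK^2e^{-L}$, the following holds for all active $y$, all $\theta\in\mathbb R$, and all $T\le k'\le k\le K$ such that $[k',k)$ contains at least $L/\alpha(y)$ visits to $y$. If $\hat V_i\le W+\theta$ for all $i\in[k',k)$, then*

$$\hat Q_k(y)\le r(y)+\gamma PW(y)+\gamma\theta+\mathrm{dev}_y(W)+He^{-L}.$$

*If instead $\hat V_i\ge W+\theta$, the reverse inequality holds with the last two terms subtracted. When $k'=T$ and $W+\theta\ge0$, the upper bound needs neither the visit requirement nor the last term.*

*Proof.* Generate the successors at the visits to $y$ from time $T$ onward by an i.i.d. sequence $Z_1,Z_2,\dots\sim P(\cdot|y)$, independent of $N_0$. Write $\alpha=\alpha(y)$. For fixed $a<b$, the weights $\alpha(1-\alpha)^{b-i}$ with $a<i\le b$ have maximum and sum of squares at most $\alpha$. Lemma A.1 and a union bound over $y,a,b$ give

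$$\gamma\Big|\sum_{a<i\le b}\alpha(1-\alpha)^{b-i}\big(W(Z_i)-PW(y)\big)\Big|\le\mathrm{dev}_y(W).$$

By (4), $\hat Q_k(y)$ is a convex combination of the intervening targets, with these weights, and of $\hat Q_{k'}(y)\in[0,H]$, with weight at most $e^{-L}$. Insert the assumed bound on $\hat V_i$. The number $r(y)+\gamma PW(y)+\gamma\theta$ is nonnegative in the first case and at most $H$ in the second, which gives both inequalities. For the last claim, use $\hat Q_T=0$. □

## B PROOFS

### B.1 PROOFS OF SECTION 2

We first record four facts.

*The gate.* For $p=\pi^b_s$ and any $p'\in\Delta(\mathcal A)$,

$$\Phi(p')-\Phi(p)=\langle p'-p,\varphi_s\rangle+\frac{\mathrm{KL}(p'\|p)}{\log|\mathcal A|},\qquad\langle p,\varphi_s^2\rangle\le4\Phi(p). \tag{9}$$

The identity is direct. For the inequality, comparing derivatives on each side of $t=1$ shows that $t\log^2t\le(2+\log|\mathcal A|)(t\log t-t+1)$ for $0<t\le|\mathcal A|$. Averaging over $t=|\mathcal A|p(a)$ gives $\mathrm{Var}_p(\log p)\le(2+\log|\mathcal A|)\Phi(p)\log|\mathcal A|$. Finally, $1+2/\log2\le4$.

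*The reference.* Suppose $q\in[0,H]^{\mathcal A}$ and $|p'(a)/p(a)-1|\le\zeta\le1$ whenever $q(a)>0$. Then

$$|G(q;p',\tau)-G(q;p,\tau)|\le\zeta H. \tag{10}$$

This is trivial for $\tau=0$. Otherwise $G(q;p,\tau)=\tau\log(1+S)$ with $S=\langle p,e^{q/\tau}-1\rangle\ge0$. Replacing $p$ by $p'$ multiplies $S$ by a factor in $[1-\zeta,1+\zeta]$. By concavity, $\log(1+S)$ changes by a factor in the same interval.

*The penalty budget.* Since $V^\Phi=\pi Q^\Phi-\tau D$, we have $0\le Q^\Phi(x)=\langle m,r\rangle-\langle m^+,\tau D\rangle$. Hence

$$\langle m^+,\tau D\rangle\le H. \tag{11}$$

The same holds for any vector of temperatures and its optimal policy.

*Total variance.* The fixed point $(Q,V)$ of any admissible backup satisfies, with its own $\sigma$,

$$\gamma P(V^2)\ge\sigma^2+(Q-r)^2\ge\sigma^2+Q^2-2H. \tag{12}$$

*Proof of Proposition 2.1.* By (9) and $\mathrm{KL}\le\chi^2$,

$$|\Phi(\hat p_s)-\Phi(\pi^b_s)|\le2\zeta\sqrt{\Phi(\pi^b_s)}+2\zeta^2.$$

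If the square roots of these two gates differ by $t>0$, dividing by their sum gives $t\le2\zeta+2\zeta^2/t$, so $t\le3\zeta$. Thus $\hat\tau_s=\beta\Phi(\hat p_s)$ satisfies $|\sqrt{\hat\tau_s}-\sqrt{\tau_s}|\le a:=3\zeta\sqrt\beta$.

First change the temperatures from $\tau$ to $\hat\tau$, keeping the reference $\pi^b$. The new fixed point dominates the new regularized value of $\pi$. It therefore falls below $Q^\Phi(x)$ by at most

$$\langle m^+,(\hat\tau-\tau)D\rangle\le2a\langle m^+,\sqrt\tau D\rangle+a^2Hl_b\le2aH\sqrt{l_b}+a^2Hl_b,$$

by Cauchy–Schwarz and (11). Exchanging $\tau$ and $\hat\tau$ gives the other direction. Next change the reference to $\hat p$. By (10) and $\gamma$-contraction, this moves the fixed point by at most $\zeta H^2$. □

*Proof of Proposition 2.2.* Let $Y(s,a)=Q^\Phi(s,a)-V^\Phi(s)$. Since $\pi Y=\tau D\ge0$, we have $\pi((Q^\Phi)^2)-(V^\Phi)^2\ge\pi(Y^2)$. Together with (12), this gives

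$$\sigma^2+\gamma P^\pi(Y^2)\le2H-(\mathbb I-\gamma P^\pi)(Q^\Phi)^2.$$

Applying $M$ yields $\langle m,\sigma^2\rangle+\langle m^+,\pi(Y^2)\rangle\le2H^2$. The bound on $v_P$ follows from $m/\eta\le HC_\infty(x)$.

If $\tau_s>H$, then $|Y_s|/\tau_s\le1$ and

$$D_s=\langle\pi_s,e^{-Y_s/\tau_s}-1+Y_s/\tau_s\rangle\le\pi(Y^2)(s)/\tau_s^2.$$

So $\tau^2D\le H\tau D+\pi(Y^2)$ at every state, and $\langle m^+,\tau^2D\rangle\le3H^2$.

Write $p=\pi^b_s$. Taylor's theorem gives $\sum_a(\pi_s-p)^2/\max\{\pi_s,p\}\le2D_s$. Also, $m^+(s)\max\{\pi_s,p\}\le HC_\infty(x)\nu(s)p$. Therefore

$$\frac{m^+(s)}{\nu(s)}\big\langle p,(\pi_s/p-1)^2\big\rangle\le2HC_\infty(x)D_s.$$

By (9), the gate term of (3) has second moment at most $4\beta l_b\tau_sD_s$ under $p$. Since $m^+/\nu\le HC_\infty(x)$, we obtain

$$v_b(x)\le2HC_\infty(x)\big(2\langle m^+,\tau^2D\rangle+4\beta l_b\langle m^+,\tau D\rangle\big).$$

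Now apply (11) and the bound on $\langle m^+,\tau^2D\rangle$. □

### B.2 PROOFS OF SECTION 3

*Proof of Theorem 3.1.* By (5), $T\eta_{\min}\ge n_1\ge2h$. On the event of Lemma A.3, every pair is active, satisfies $\alpha(y)\le2h/(T\eta_{\min})$, and is visited at least $L/\alpha(y)$ times in every window of length $\omega$.

Given $N_0$, the backup $G$ used in $\mathcal B_1$ is fixed and admissible. Let $(Q^\circ,V^\circ)$ be its fixed point, with variance $\sigma^2$. Put $u=\varepsilon/4$, $\chi=u/(4H^2)$ and $\psi(z)=u-\chi z^2$, and define

$$U^\pm=Q^\circ\pm\psi(Q^\circ),\qquad W^\pm=V^\circ\pm\psi(V^\circ).$$

At each state, the concavity of $\psi$ gives

$$U^+\le W^++(1-2\chi V^\circ)(Q^\circ-V^\circ),\qquad U^-\ge W^-+(1+2\chi V^\circ)(Q^\circ-V^\circ).$$

The convex function $t\mapsto G(t(Q^\circ-V^\circ))$ vanishes at $0$ and $1$. It is therefore nonpositive on $[0,1]$ and nonnegative beyond $1$. Hence $G(U^+)\le W^+$ and $G(U^-)\ge W^-$.

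By (12), $\gamma P\psi(V^\circ)\le\psi(Q^\circ)-\chi\sigma^2-u/(2H)$. The maps $z\mapsto z\pm\psi(z)$ are 2-Lipschitz on $[0,H]$, so

$$\mathrm{dev}(W^\pm)\le2\sqrt{2\alpha L}\,\sigma+2\alpha LH\le\chi\sigma^2+3\alpha L/\chi\le\chi\sigma^2+u/(2H).$$

The last step uses $\alpha\le u^2/(24H^3L)$, which follows from (5).

Let $\theta_0=H$ and $\theta_{i+1}=\gamma\theta_i+He^{-L}$. Induction with Lemma A.4 gives $U^--\theta_i\le\hat Q_k\le U^++\theta_i$ for $k\ge T+i\omega$. Taking $i=i_\star$, we get

$$\|\hat Q_K-Q^\circ\|_\infty\le u+2H^2e^{-L}\le\varepsilon/2.$$

If $\pi^b$ is known, then $Q^\circ=Q^\Phi$ and we are done.

Otherwise, note that the actions at successive visits to a state are i.i.d. Apply Lemma A.1 for every pair and every possible number of visits. Each state is visited at least $T\nu(s)/2$ times in $\mathcal B_0$. So, outside probability $2dKe^{-L}$, Proposition 2.1 applies with $\zeta=4\sqrt{L/(T\eta_{\min})}$. Since $l_b\le\log(1/\eta_{\min})\le L$, condition (5) gives $\|Q^\circ-Q^\Phi\|_\infty\le\varepsilon/2$. The failure probabilities sum to less than $\delta$. □

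We now prepare the proof of Theorem 3.2. Write $A\preceq B$ if $A\le\kappa^{c'}B$ for a universal $c'$, and $A=O_\kappa(B)$ if $|A|\preceq B$. These exponents never depend on $n$ or $J$, and the constant $c$ of the theorem is chosen last. We treat unknown $\pi^b$. For known $\pi^b$, the same argument applies with $e_j$ and $g$ replaced by zero.

We may assume $T\ge n$, since otherwise (6) is trivial. We work on the event of Lemma A.3. As $n\ge n_1$,

$$\rho\le2/n\ \text{ and }\ h\rho/2\le\alpha\le2h\rho\ \text{ on active pairs},\qquad2n\rho\ge1\ \text{ on inactive pairs}. \tag{13}$$

Let $\bar\rho(s)=1/(T\nu(s))$, so that $\bar\rho(s)\le\rho(s,a)$ and $\langle\pi^b_s,\rho_s\rangle=|\mathcal A|\bar\rho(s)$. The first-order effect of estimating the policy from $\mathcal B_j$ is

$$\lambda_j(s)=\sum_a\pi^b(a|s)e_j(s,a)g(s,a)=\frac1{T\nu(s)}\sum_aN_j(s,a)g(s,a). \tag{14}$$

Since $|g|\preceq1+\pi/\pi^b$ and $|e_j|\preceq\sqrt\rho+\rho$, we have $|\lambda_j|\preceq\pi(\sqrt\rho+\rho)$.

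The next lemma is the key step. Its error terms are weighted by $\pi$, so actions that $\pi$ rarely takes contribute little, however badly their probabilities are estimated.

**Lemma B.1 (Expansion of the Estimated Backup).** *Let $\hat G$ be the backup at $s$ estimated from $\mathcal B_j$, and let $q\in[0,H]^{\mathcal A}$.*

1. *If $q$ vanishes on inactive actions, then $\hat G(q)\le G(q;\pi^b_s,\tau_s)+O_\kappa(n^{-1/2})$.*
2. *If $z=q-Q^\Phi_s\le\tau_*/4$, then for a universal $c'$,*

$$-\kappa^{c'}\pi\rho(s)\le\hat G(q)-V^\Phi(s)-\langle\pi_s,z\rangle-\lambda_j(s)\le\kappa^{c'}\pi\rho(s)+\frac4{\tau_*}\langle\pi_s,z^2\rangle.$$

*Proof.* Suppress $s$ and $j$, and write $p=\pi^b_s$, $\bar e=\langle p,e\rangle$ and $\hat\tau=\beta\Phi(\hat p)$. Let $\rho_0=\kappa^{-c_2}$, where the universal $c_2$ is large enough for the smallness claims below. The estimates that justify those claims have exponents independent of $c_2$.

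Suppose that $\bar\rho\le\rho_0$. Then $\langle p,|e|\rangle\preceq\sqrt{\bar\rho}$, so $|\bar e|\le1/2$, and

$$\frac{\hat p}p=\frac{1+e}{1+\bar e}=1+O_\kappa(\sqrt\rho+\rho).$$

For $t=\hat p(a)/p(a)$, we have $t\log t-t+1\le\min\{(t-1)^2,1+l_bt\}\preceq\rho(a)$. Hence $\mathrm{KL}(\hat p\|p)\preceq\bar\rho$. By (9),

$$\hat\tau-\tau=\dot\tau+O_\kappa(\bar\rho),\qquad\dot\tau:=\beta\langle p,e\varphi\rangle=O_\kappa(\sqrt{\bar\rho}). \tag{15}$$

*Part 1.* If no action is active, then $q=0$ and both backups vanish. Otherwise $\bar\rho\le2/n\le\rho_0$. Then $|\hat\tau-\tau|\preceq n^{-1/2}$, and $|\hat p/p-1|\preceq n^{-1/2}$ on active actions. Use (10) to change $\hat p$ to $p$. Then use that $G(q;p,\cdot)$ is $l_b$-Lipschitz, which follows from its variational form.

*Part 2.* If $\pi\rho>\rho_0/2$, the middle expression is at most $2H+|\lambda|\preceq\pi\rho$ in absolute value, as required. So assume $\pi\rho\le\rho_0/2$, which implies $\bar\rho\le\rho_0$.

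Suppose first that $\tau=0$, and let $a^*$ be the optimal action. Then $\lambda=\dot\tau=0$, $\hat\tau\preceq\bar\rho$, and $\hat p(a^*)\ge1/(2|\mathcal A|)$. The lower bound follows from $\hat G(q)\ge q(a^*)-\hat\tau\log(2|\mathcal A|)$. The upper bound follows from

$$\hat G(q)-V^\Phi\le\max\{z(a^*),-3\tau_*/4\}\le z(a^*)+4z(a^*)^2/\tau_*.$$

Now let $\tau>0$ and $Y=Q^\Phi_s-V^\Phi(s)$. By (15), $\hat\tau\ge\tau/2$ and $|Y(\hat\tau-\tau)/\tau|\le\tau_*/4$. Since $\pi=p\exp(Y/\tau)$,

$$\hat G(q)-V^\Phi=\hat\tau\log\Big\langle\pi,\exp\frac{z+o}{\hat\tau}\Big\rangle,\qquad o=\hat\tau\log\frac{\hat p}p-\frac{\hat\tau-\tau}\tau Y. \tag{16}$$

Let $o'=\tau(e-\bar e)-\dot\tau Y/\tau$. Using $\langle\pi,Y\rangle=\tau D$, we get $\langle\pi,o'\rangle=\lambda$.

Let $\mathcal U=\{a:\rho(a)>\rho_0\}$. Then $\pi(\mathcal U)\le\pi\rho/\rho_0\le1/2$, and the following estimates hold.

- Outside $\mathcal U$, we have $o=o'+O_\kappa(\rho)$ and $|o|\preceq\sqrt\rho$. In particular, $|o|\le\tau_*/4$ and $(z+o)/\hat\tau\le1$.
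- On $\mathcal U$, we have $1+|z|+|o'|\preceq\rho$ and $\exp((z+o)/\hat\tau)\le3\hat p/p\preceq\rho$.

Consequently,

$$S:=\sum_{a\notin\mathcal U}\pi(a)\big(z(a)+o(a)\big)=\langle\pi,z\rangle+\lambda+O_\kappa(\pi\rho),\qquad|S|\preceq1.$$

For the upper bound, apply $\log t\le t-1$ to (16). Outside $\mathcal U$, then apply $\exp(t)\le1+t+t^2$, valid for $t\le1$. This bounds (16) by $S+4\langle\pi,z^2\rangle/\tau_*+O_\kappa(\pi\rho)$.

For the lower bound, drop the actions in $\mathcal U$ and apply Jensen's inequality. This bounds (16) from below by

$$\hat\tau\log(1-\pi(\mathcal U))+\frac S{1-\pi(\mathcal U)}=S+O_\kappa(\pi\rho).\qquad\square$$

*Proof of Theorem 3.2.* Write $\Delta_k=\hat Q_k-Q^\Phi$. We use Lemma A.3 once, Lemma A.4 for $2i_\star+1\le3K$ functions, and Lemma A.2 four times. These events fail with total probability at most $16dK^3e^{-L}=\delta/2$.

**Step 1: no entry is overestimated by much.** Put $u=\tau_*/(4i_\star)$. We show by induction that $\Delta_k\le u$ for all $k\ge T$. This is clear at time $T$ and on inactive pairs. If it holds before time $k$, Lemma B.1(1) gives $\hat V_i\le V^\Phi+u+O_\kappa(n^{-1/2})$ for $T\le i<k$. Apply Lemma A.4 with $W=V^\Phi$ and $k'=T$, using $\alpha\le h/n$. It yields

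$$\Delta_k\le\gamma u+O_\kappa(n^{-1/2})\le u,$$

where the last inequality holds for $n\ge\kappa^c$ because $H/u\preceq1$.

**Step 2: a deterministic envelope.** Apply the lower bound of Lemma B.1(2) to $\hat Q_k$. Apply its upper bound to $\max\{\hat Q_k,Q^\Phi\}$ and use monotonicity. With $b_0=\sqrt\rho+n\rho$, this gives

$$|\hat V_k-V^\Phi|\le(1+1/i_\star)\,\pi|\Delta_k|+\kappa^{c_3}\pi b_0 \tag{17}$$

for a universal $c_3$. For a large universal $c_4$, define

$$b=\kappa^{c_4}(b_0+\gamma P^\pi b_0),\qquad E_0=H,\qquad E_{i+1}=\min\{H,\ b+\gamma(1+1/i_\star)P^\pi E_i\}.$$

We claim that $|\Delta_k|\le E_i$ for $k\ge T+i\omega$ and $i\le i_\star$. On inactive pairs, $b\ge H$ by (13), so there is nothing to prove. For an active pair, assume the claim for $i$. By (17), from time $T+i\omega$ onward $\hat V_k$ lies between the deterministic functions

$$V^\Phi\pm\min\{H,\ (1+1/i_\star)\pi E_i+\kappa^{c_3}\pi b_0\}.$$

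Apply Lemma A.4 to these functions over the last $\omega$ steps. Its error terms are $O_\kappa(\sqrt\rho)$ by (13), so the claim holds for $i+1$.

Let $E=E_{i_\star}$. We have $(1+1/i_\star)^{i_\star}\le3$, $\gamma^{i_\star}\le e^{-L}$, and $\gamma MP^\pi\le M$. Hence $E\preceq Mb_0+e^{-L}$. Since $M\rho=HC/T$, Cauchy–Schwarz gives $E\preceq\sqrt{C/T}+nC/T$. Together with $E\le H$, this implies $E^2\preceq\min\{1,nC/T\}$.

Now split $M=\sum_t(\gamma P^\pi)^t$ at $t=i_\star$. Use $\gamma P^\pi C\le C$ for the initial terms and $E\le H$ for the tail. We conclude that

$$|\Delta_k|\le E\ \text{ for }k\ge2T,\qquad\langle m,\rho+E^2\rangle\preceq\epsilon:=\frac{nC(x)}T. \tag{18}$$

**Step 3: decomposition of the average.** Let $K'=(J-3)T\ge K/4$, and put

$$A=\mathbb I-\gamma P^\pi,\qquad\Lambda=\mathrm{diag}(\eta\alpha),\qquad F=\mathbb I-\Lambda A.$$

The matrix $F$ is nonnegative and substochastic, and $\sum_{i<t}F^i\Lambda=(\mathbb I-F^t)M\le M$. Hence the weights

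$$w_k(y)=\frac{\alpha(y)}{K'}\sum_{t=\max\{3T,k\}+1}^KF^{t-1-k}(x,y)$$

are determined by $N_0$ and always satisfy

$$0\le w_k(y)\le\bar w(y):=\frac{m(y)}{K'\eta(y)}\le\frac{4HC(x)}K. \tag{19}$$

Let $\delta_k=r(X_k)+\gamma\hat V_k(s_{k+1})-\hat Q_k(X_k)$. The update reads

$$\Delta_{k+1}=F\Delta_k+\Lambda A\Delta_k+\alpha(X_k)\delta_k\mathbb 1_{X_k}.$$

Unrolling from time $2T$ and averaging gives

$$\tilde Q_K(x)-Q^\Phi(x)=\Psi^{(1)}+\sum_k\big[w_k(X_k)\delta_k+\langle\eta w_k,A\Delta_k\rangle\big],$$

where $\Psi^{(1)}$ is the average of $(F^{t-2T}\Delta_{2T})(x)$ over $3T<t\le K$. Unmarked sums run over $2T\le k<K$.

For $k\in\mathcal B_j$, let $\lambda^{(k)}=\lambda_{j-1}$, and let $\bar\lambda^{(k)}$ be its truncation to $[-2H,2H]$. Define

$$\begin{aligned}
\xi(y,s')&=\gamma\big(V^\Phi(s')-PV^\Phi(y)\big),\\
R_k&=\hat V_k-V^\Phi-\pi\Delta_k-\bar\lambda^{(k)},\\
f_k[z](y,s')&=w_k(y)\big(\gamma\bar\lambda^{(k)}(s')+\gamma\pi z(s')-z(y)\big).
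\end{aligned}$$

Since $\mu f_k[z]=\langle\eta w_k,\gamma P\bar\lambda^{(k)}-Az\rangle$, the error equals $\Psi^{(1)}+\Psi^{(2)}+\Psi^{(3)}+\Psi^{(4)}$, where

$$\begin{aligned}
\Psi^{(2)}&=\sum_k\big[\gamma w_k(X_k)R_k(s_{k+1})+\langle\eta w_k,\gamma P(\bar\lambda^{(k)}-\lambda^{(k)})\rangle\big],\\
\Psi^{(3)}&=\sum_k\big[f_k[\Delta_k](X_k,s_{k+1})-\mu f_k[\Delta_k]\big],\\
\Psi^{(4)}&=\sum_k\big[w_k(X_k)\xi(X_k,s_{k+1})+\langle\eta w_k,\gamma P\lambda^{(k)}\rangle\big].
\end{aligned}$$

**Step 4: the first three terms are $O_\kappa(\epsilon)$.** We repeatedly use that $\langle m,\gamma P^\pi f\rangle\le\langle m,f\rangle$ for $f\ge0$.

*Initialization.* Let $\mathbb 1_{\rm in}$ indicate the inactive pairs. We claim that

$$F^t\mathbb 1\le M\mathbb 1_{\rm in}+\big(1-h/(2HT)\big)^t.$$

On inactive pairs the right side is at least one. On active pairs, the claim follows by induction from $FM\mathbb 1_{\rm in}=M\mathbb 1_{\rm in}$ and $F\mathbb 1=1-\eta\alpha/H\le1-h/(2HT)$. By (13), $M\mathbb 1_{\rm in}\le2nM\rho$. Thus $|\Psi^{(1)}|\le H(2H\epsilon+e^{-L})\preceq\epsilon$.

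*Nonlinearity.* The quantity $\hat V_k-V^\Phi-\pi\Delta_k$ lies in $[-2H,2H]$, so truncating $\lambda^{(k)}$ cannot increase its distance from this quantity. Lemma B.1(2) and (18) give $|R_k|\preceq\min\{1,\pi(\rho+E^2)\}$.

Also $|\lambda^{(k)}|\preceq\sqrt{\pi\rho}+\pi\rho$, so truncation occurs only where $1\preceq\pi\rho$. It follows that

$$|\bar\lambda^{(k)}-\lambda^{(k)}|\preceq\pi\rho,\qquad(\bar\lambda^{(k)})^2\preceq\pi\rho. \tag{20}$$

Apply (8) to $\gamma\bar w(y)\min\{1,\pi(\rho+E^2)(s')\}$. With (18)–(20), this gives $|\Psi^{(2)}|\preceq\epsilon$.

*Markov dependence.* The first $\ell$ indices of each block together contribute $O_\kappa(JC(x)/K)=O_\kappa(\epsilon)$ to $\Psi^{(3)}$. For the other indices,

$$|\Delta_k-\Delta_{k-\ell}|\le H\min\{1,\ell\alpha\}\preceq\iota:=\min\{1,\rho\}.$$

Applying (8) to $\bar w(y)(\gamma\pi\iota(s')+\iota(y))$ shows that replacing $\Delta_k$ by $\Delta_{k-\ell}$ costs $O_\kappa(\epsilon)$.

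The function $f_k[\Delta_{k-\ell}]$ is $\mathcal F_{k-\ell}$-measurable. Set it to zero if $|\Delta_{k-\ell}|\le E$ or the second bound in (20) fails. This preserves measurability and changes nothing on our events. The resulting function is $O_\kappa(C(x)/K)$, and its second moment under $\mu$ is at most

$$\frac{3\|\bar w\|_\infty}{K'}\big\langle m,\ O_\kappa(\gamma P^\pi\rho)+\gamma P^\pi(E^2)+E^2\big\rangle\preceq\frac{C(x)\epsilon}{K^2}.$$

Lemma A.2 bounds the remaining sum by $O_\kappa\big(\sqrt{C(x)\epsilon/K}+C(x)/K\big)=O_\kappa(\epsilon)$.

**Step 5: the leading term is a martingale.** By (14),

$$\Psi^{(4)}=\sum_{k=2T}^{K-1}w_k(X_k)\xi(X_k,s_{k+1})+\sum_{k=T}^{K-T-1}w'_k(s_k)g(s_k,a_k),$$

where, for $k\in\mathcal B_{j-1}$,

$$0\le w'_k(s)=\frac\gamma{T\nu(s)}\sum_{i\in\mathcal B_j}\sum_y\eta(y)w_i(y)P(s|y)\le\frac{m^+(s)}{K'\nu(s)}.$$

Condition on the history up to $s_T$, which fixes all the weights. Reveal $a_T,s_{T+1},a_{T+1},\dots$ in turn. Each summand is then a martingale difference.

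The bounds $|g|\preceq1+\pi/\pi^b$ and $m^+\pi\le m$ give $|m^+g/\nu|\preceq C(x)$. So all increments are $O_\kappa(C(x)/K)$. The predictable variation is at most $K'^{-2}\sum_{k=T}^{K-1}f(X_k)$, where

$$f(s,a)=\frac{m(s,a)^2\sigma^2(s,a)}{\eta(s,a)^2}+\frac{m^+(s)^2\langle\pi^b_s,g_s^2\rangle}{\nu(s)^2}.$$

This function satisfies $\mu f=v(x)$ and $0\le f\preceq C(x)^2$. Lemma A.2 and the arithmetic–geometric mean inequality give

$$\sum_{k=T}^{K-1}f(X_k)\le(K-T)v(x)+O_\kappa\big(C(x)\sqrt{Kv(x)}+C(x)^2\big)\le Kv(x)+O_\kappa(JC(x)^2).$$

Apply Lemma A.1 with $t=\log(4/\delta)$. Outside a further event of probability $\delta/2$,

$$|\Psi^{(4)}|\le\frac K{K'}\sqrt{\frac{2v(x)\log(4/\delta)}K}+O_\kappa(\epsilon).$$

Since $K/K'=J/(J-3)$ and $\epsilon=JnC(x)/K$, this proves (6). □

*Proof of Theorem 3.3.* We use the standard two-point argument along a least favorable curve (van der Vaart, 1998). With $\xi$ as above, define

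$$P_\theta(s'|y)=P(s'|y)\Big(1+\theta\frac{m(y)}{\eta(y)}\xi(y,s')\Big),\qquad\pi^b_\theta(a|s)=\pi^b(a|s)\Big(1+\theta\frac{m^+(s)}{\nu(s)}g(s,a)\Big).$$

If $\pi^b$ is known, replace $g$ by zero. For small $\theta$, these are probability kernels with unchanged supports.

States with $\tau_s=0$ keep their behavior and have a unique optimal action. At the other states,

$$\partial_qG=\pi_s,\qquad\partial_pG=\tau_s\pi_s/\pi^b_s,\qquad\partial_\tau G=-D_s.$$

By (9), the total derivative of the backup along a direction $\dot p$ in the simplex is therefore $\langle\dot p,g_s\rangle$. The implicit function theorem applied to (2) gives

$$\frac{d}{d\theta}Q^\Phi_\theta(x)\Big|_{\theta=0}=\sum_ym(y)\frac{m(y)\sigma^2(y)}{\eta(y)}+\sum_sm^+(s)\frac{m^+(s)\langle\pi^b_s,g_s^2\rangle}{\nu(s)}=v(x).$$

Take the alternative $\theta_K=2z'/\sqrt{Kv(x)}$. The two targets differ by $(2z'+o(1))\sqrt{v(x)/K}$, which exceeds $2z\sqrt{v(x)/K}$ for large $K$.

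The score of the trajectory at $\theta=0$ is a sum of bounded martingale differences. By the ergodic theorem, its predictable and realized quadratic variations, divided by $K$, both converge to $v(x)$. Let $\mathcal L_K$ be the likelihood ratio of the alternative to the given instance. A Taylor expansion and the martingale central limit theorem give

$$\log\mathcal L_K\Rightarrow\mathcal N(-2z'^2,4z'^2)$$

under the given instance. The two error probabilities of any test sum to at least $\mathbb E\min\{1,\mathcal L_K\}$, and this converges to $2\,\mathbb P[\mathcal N(0,1)>z']$.

Finally, consider the test that selects the target closer to $\hat q_K$. For large $K$, it errs only when the estimation error exceeds $z\sqrt{v(x)/K}$. The claim follows. □
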